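# MSVI: Multi-Scale Value Iteration and the Exact Order of the Sample Complexity of Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from a single trajectory must act badly some number of times. For general discounted MDPs with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, this number was known only up to logarithmic factors, and only at accuracy $\epsilon\le H/S$. We determine it up to a universal constant. The minimax number of steps at which the current policy is not $\epsilon$-optimal is

$$\Theta\!\left(\frac{SA}{\epsilon^2(1-\gamma)^3}\log\frac S\delta\right).$$

This holds for all $\epsilon\lesssim\sqrt H$, however large $S$, $A$ and $1/\delta$ are, and also for all $\epsilon\lesssim H/\log^6(eSH)$. The upper bound is attained by a new algorithm, `MSVI`. The lower bound shows that its one remaining logarithm is necessary.

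## 1 Introduction

How many mistakes does it take to learn an environment that cannot be reset? The sample complexity of exploration (Kakade, 2003) makes this question precise by counting the steps at which the agent is more than $\epsilon$ from optimal.

The best general bound we know of is due to Ma and Lee (2025, Theorem 3). With probability $1-\delta$, their algorithm `EUBRL` makes

$$\widetilde O\!\left(\left(\frac{SAH^3}{\epsilon^2}+\frac{S^2AH^2}{\epsilon}\right)\log\frac1\delta\right)$$

mistakes. In its explicit form, the leading term carries $\log(SA/\delta)$ times a second logarithm of order at least $\log(SH^2/\epsilon)$. The other term dominates once $\epsilon>H/S$.

Rates that are tight up to constants have recently been found for generative models (Zurek and Chen, 2026) and for expected episodic regret (Zamir, Boone, Zurek and Chen, 2026). Neither gives a mistake bound. An online agent cannot query states at will, and its mistakes are counted forever, so one persistent error can make the count infinite.

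In this paper we introduce `MSVI` (**M**ulti-**S**cale **V**alue **I**teration) and analyze it under the criterion of Ma and Lee. Write

$$\kappa:=\min\{\sqrt H,\ \log^6(eSH)\}.$$

Our contributions are as follows.

- We prove that `MSVI` makes $O\big(SA(H^3/\epsilon^2+\kappa H^2/\epsilon)\log(S/\delta)\big)$ mistakes at every accuracy. Only a universal constant is hidden.
- We prove a lower bound of $\Omega(SAH^3\epsilon^{-2}\log(S/\delta))$ for every discount factor. The two bounds match for $\epsilon\lesssim H/\kappa$. In this range the factor $\log S$ is necessary, while $\log A$, $\log H$ and $\log(1/\epsilon)$ are not.
- We show that a single run serves all accuracies at once, at the price of adding $\log\log(eH/\epsilon)$ to $\log(S/\delta)$.

To our knowledge, this is the first characterization of the sample complexity of exploration in general discounted MDPs that is tight up to a constant.

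## 2 Preliminary

We consider an MDP with state space $\mathcal S$ of size $S$, with $A$ actions, and with discount factor $\gamma\in[0,1)$. Put $h=1-\gamma$ and $H=1/h$. Playing a pair $z=(s,a)$ returns an outcome $(R,s')$ from an unknown law, with reward $R\in[0,1]$. We write $r(z)$ for the mean reward and $P_z$ for the law of $s'$. The symbols $V^\pi,V^\star,Q^\star,\pi^\star$ have their usual meanings. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$.

### 2.1 Metrics for Exploration

We follow Ma and Lee (2025). At each time $t\ge1$, the agent uses its history and private randomness to select a deterministic stationary policy $\pi_t$, and plays $\pi_t(s_t)$. There are no resets. With $\Delta_t:=V^\star(s_t)-V^{\pi_t}(s_t)$, define

$$\mathrm{Regret}(T):=\sum_{t=1}^T\Delta_t,\qquad \mathcal N(\epsilon):=\sum_{t=1}^\infty\mathbf 1(\Delta_t>\epsilon).$$

The *minimax sample complexity* is the least $N$ for which some agent ensures $\mathcal N(\epsilon)\le N$ with probability at least $1-\delta$ in every MDP.

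## 3 Methodology

The algorithm multiplies all rewards by $h$, so that values lie in $[0,1]$. Its description and the proofs use these rescaled units. The theorems and corollaries are stated in the original units.

### 3.1 Multi-Scale Index

Let $L:=\lceil\log(24S/\delta)\rceil$. A *schedule* is a sequence $(\ell_j)_{j\ge1}$ with

$$\ell_j\ge L,\qquad|\ell_{j+1}-\ell_j|\le2,\qquad\sum_je^{-\ell_j}\le2e^{-L}.$$

We use the schedule *centered at* $J_0$, given by $\ell_j=L+2|j-J_0|$, and the *anytime* schedule $\ell_j=L+2\log j$.

Each pair has a *level* $k\ge0$. Put $n_k:=L2^k$. A pair $z$ at level $k\ge1$ holds a batch of $n_k$ outcomes. We denote the mean and variance under the empirical law of this batch by $\widehat{\mathbb E}_{z,k}$ and $\widehat{\mathrm{Var}}_{z,k}$. For $V\in[0,1]^{\mathcal S}$, define $U_{z,0}(V):=1$ and

$$U_{z,k}(V):=\widehat{\mathbb E}_{z,k}[R+\gamma V(s')]+\min_{j\ge1}\left\{2^{-j}\,\widehat{\mathrm{Var}}_{z,k}[R+\gamma V(s')]+\frac{8\cdot2^j\ell_j}{n_k}\right\}.$$

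For $\eta\le1/2$, consider the map $y\mapsto\bar y+\eta\widehat{\mathrm{Var}}(y)$ on $[0,1]^n$. Its partial derivatives $(1+2\eta(y_i-\bar y))/n$ are nonnegative and sum to one. Hence $U_{z,k}$ is monotone and $\gamma$-Lipschitz in the sup norm.

### 3.2 Randomized Promotion

A pair at level $k$ collects its next batch from its first $n_{k+1}$ visits at that level. After every visit, the agent tosses a coin with heads probability $p_k:=(k+1)2^{-k}$. The pair is promoted only on heads. The chance of a policy change at a well-sampled pair is then always small, which lets us control infinitely many updates.

### 3.3 Algorithm

> **Algorithm 1: MSVI**
>
> **Input:** $\delta$ and a schedule. Set $Q_1\equiv1$ and all levels $k_1(z)=0$.
>
> For $t=1,2,\dots$:
>
> 1. Let $V_t=\max_aQ_t(\cdot,a)$, and let $\pi_t$ be greedy for $Q_t$ under a fixed tie-breaking rule.
> 2. Play $z_t=(s_t,\pi_t(s_t))$ and put $k=k_t(z_t)$. Add the outcome to batch $k+1$ of $z_t$ unless that batch is full.
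> 3. Toss a coin with heads probability $p_k$.
> 4. If it shows heads and batch $k+1$ is full, raise the level of $z_t$ by one and let $Q_{t+1}$ solve
> $$Q(z)=\min\{Q_t(z),\,U_{z,k_{t+1}(z)}(\max\nolimits_aQ(\cdot,a))\}\quad\text{for all }z.\tag{1}$$
> Otherwise keep $Q$ and the levels unchanged.

The right side of (1) is a monotone $\gamma$-contraction on $[0,1]^{SA}$. The solution is therefore unique, and value iteration converges to it geometrically. Only scales with $2^j\le n_k$ can affect it. Like Ma and Lee, we analyze exact planning.

## 4 Theoretical Analysis

This section addresses two questions: **(1)** how the usual logarithms are avoided, and **(2)** whether the remaining one is necessary. Throughout, $\delta\in(0,1/2]$.

### 4.1 Regret Decomposition

Put $Y^\star=R+\gamma V^\star(s')$ and $G_t=V_t-V^\star$. Under optimism, the per-step regret is controlled by the chance of a policy change and by the Bellman residuals

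$$Q_t(z)-r(z)-\gamma P_zV_t\le\underbrace{(\widehat{\mathbb E}_{z,k}-\mathbb E_z)Y^\star+\text{bonus}}_{\text{Estimation}}+\underbrace{\gamma(\widehat{\mathbb E}_{z,k}-\mathbb E_z)G_t(s')}_{\text{Adaptivity}}.$$

**Optimism** is needed only at the $S$ optimal pairs. Deviations at other pairs are controlled in total, which avoids $\log A$.

**Estimation** has a critical level for each pair, determined by its variance. The costs of the lower levels form a geometric series, which avoids $\log H$ and $\log(1/\epsilon)$.

**Adaptivity** arises because $G_t$ depends on the data, and it is the usual source of the $S^2$ term. We bound it in two ways, both using that $G_t$ decreases in $t$. Its nested level sets give the factor $\sqrt H$. A dyadic decomposition of its future decrements gives the factor $\log^6(eSH)$.

**Theorem 1 (Bound of Regret on Any Set of Steps).** *There is a universal $C\ge1$ such that, for every MDP and schedule, the following holds with probability at least $1-\delta$. For every $J\ge1$ with $\ell_J\le L+2J$ and every finite set $\Gamma$ of times,*

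$$\sum_{t\in\Gamma}\Delta_t\le C\Big(2^{-J}H|\Gamma|+SAH^2\ell_J\,(2^J+\kappa)\Big).$$

The set $\Gamma$ may depend on the entire trajectory.

### 4.2 Frequentist Bounds

**Theorem 2 (Sample Complexity).** *Let $\epsilon\in(0,H]$, and run `MSVI` with the schedule centered at $J_0=\lceil\log_2(2H/\epsilon)\rceil$. In every MDP, with probability at least $1-\delta$,*

$$\mathcal N(\epsilon)\lesssim\left(\frac{SA}{\epsilon^2(1-\gamma)^3}+\frac{\kappa\,SA}{\epsilon(1-\gamma)^2}\right)\log\frac S\delta .$$

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$.*

1. *With the anytime schedule, the bound of Theorem 2 holds for all $\epsilon\in(0,H]$ simultaneously, with $\log(S/\delta)$ replaced by $\log(S/\delta)+\log\log(eH/\epsilon)$.*
2. *For fixed $T$ and a suitably centered schedule, $\mathrm{Regret}(T)\lesssim\sqrt{SAH^3T\log(S/\delta)}+\kappa SAH^2\log(S/\delta)$.*

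These upper bounds also hold under Kakade's criterion, where $V^{\pi_t}(s_t)$ is replaced by the conditional expected return of the learning agent itself (Appendix C.1).

### 4.3 Lower Bound

**Theorem 3 (Lower Bound).** *Let $S,A\ge2$, $\gamma\in[0,1)$, $0<\epsilon\le H/36$ and $\delta\le1/100$. If an agent ensures $\mathcal N(\epsilon)\le N$ with probability at least $1-\delta$ in every MDP, then $N\gtrsim SAH^3\epsilon^{-2}\log(S/\delta)$.*

The hard instance is a ring of bandits. Abandoning the best action in any one of them causes infinitely many mistakes, so a typical bandit must be solved with error probability about $\delta/S$. Combining Theorems 2 and 3 gives the main result.

**Corollary 2 (Exact Order).** *Under the conditions of Theorem 3, if also $\epsilon\le\max\{\sqrt H,\,H/\log^6(eSH)\}$, then the minimax sample complexity is*

$$\Theta\!\left(\frac{SA}{\epsilon^2(1-\gamma)^3}\log\frac S\delta\right).$$

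## 5 Related Works

**Sample Complexity of Exploration.** Szita and Szepesvári (2010) obtained $\widetilde O(SAH^6/\epsilon^2)$. Lattimore and Hutter (2012) obtained $\widetilde O(SAH^3/\epsilon^2)$ when each pair has two successors, with a lower bound matching up to logarithms. Zhang, Zhou and Ji (2021) reached this rate in general MDPs for polynomially small $\epsilon$. Ma and Lee (2025), the closest work, reach it for $\epsilon\le H/S$.

Strehl, Li and Littman (2009) proved a lower bound of order $SA\epsilon^{-2}\log(S/\delta)$. Our hard instance combines their sequence of bandits with the long self-loops of Lattimore and Hutter. Those lower bounds concern Kakade's criterion, so we give a separate proof.

**Rates Without Extra Logarithms.** Zurek and Chen (2026) prove $\Theta(SAH^3\epsilon^{-2}\log(SA/\delta))$ for nonadaptive sampling from a generative model. Zamir, Boone, Zurek and Chen (2026) prove expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ over $K$ episodes of length $H$. They use a variance-aware version of MOSS (Audibert and Bubeck, 2009), and our centered schedule follows the same principle. Paying for confidence only at the best action is a bandit technique (Jamieson et al., 2014).

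**Provably Efficient RL.** Discounted regret was studied by He, Zhou and Gu (2021), Ji and Li (2023), and Zamir, Zurek and Chen (2026), all up to logarithmic factors. We borrow several tools from earlier analyses:

- monotone variance bonuses (Zhang, Ji and Du, 2021);
- deviation bounds that are linear in the variance (Lee and Oh, 2025);
- fresh doubling batches, with concentration taken jointly over pairs (Zhang, Chen, Lee and Du, 2024);
- total variance arguments (Azar, Munos and Kappen, 2013).

Chen, Lu and Zhang (2026) decompose decreasing value iterates dyadically and estimate past decrements with fresh simulator calls. Our decomposition appears only in the analysis, and applies to future decrements on reused data.

## 6 Conclusion

We have determined the sample complexity of exploration up to a universal constant for $\epsilon\lesssim H/\kappa$. For coarser accuracies, our bounds differ by a factor of order at most $\kappa$, and the exact order remains open. Our lower bound is for the criterion of Section 2.1, and we do not claim that $\log S$ is necessary under other criteria. We have not optimized the constants or treated Bayesian priors.

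## A Notations and Logarithmic Terms

From now on, rewards lie in $[0,h]$ and values lie in $[0,1]$. A function $f$ on $\mathcal S$ is identified with the random variable $f(s')$.

For each $(z,k)$, draw in advance the outcomes and coins for the successive visits to $z$ at level $k$. All batches are then defined and mutually independent, whether or not they are reached. For $z=(s,a)$ and $k\ge1$, put

$$\partial f(z):=f(s)-\gamma P_zf,\qquad \mathrm{err}_{z,k}(Y):=\sup_{k'\ge k}|\widehat{\mathbb E}_{z,k'}Y-\mathbb E_zY|.$$

Also put $\rho_t(z):=Q_t(z)-r(z)-\gamma P_zV_t$ and $q_t(z):=p_{k_t(z)}$.

Run $\pi_t$ from $s_t$, and stop after each play of a pair $z$ with probability $q_t(z)$. Let $\mu_t(z)$ be the expected discounted number of plays of $z$, and write $\mu_t(g)=\sum_z\mu_t(z)g(z)$. Then $\mu_t(1)\le H$, and telescoping gives

$$\mu_t(\partial f)=f(s_t)-\gamma\,\mu_t(q_t\,Pf).\tag{2}$$

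This identity holds for all $f$ simultaneously, including functions that depend on future data. Taking $f=1$ gives $\mu_t(h+\gamma q_t)=1$, and hence $\mu_t(q_t)\le1$.

For each $J$ as in Theorem 1, we use the following deterministic quantities.

| Symbol | Definition |
|---|---|
| $\lambda,\ \ell,\ \theta$ | $2^{-J},\ \ \ell_J,\ \ \lambda h$ |
| $K,\ \iota,\ \tau$ | $\log_2(2/\theta),\ \ \lceil\log_2(4S/\theta)\rceil,\ \ 4^{-\iota}$ |
| $v_z$ | $\mathrm{Var}_z(Y^\star)+h$ |
| $k_z$ | least $k$ with $n_k\ge\ell/(\lambda^2v_z)$ |
| $d_{z,k}$ | $2\ell+\lvert k-k_z\rvert$ |
| $\zeta_k$ | $\ell(k+K)/n_k$ |

Since $h\le v_z\le5/4$ and $4\le L\le\ell\le L/\lambda$, we have $1\le k_z\le3K$ and

$$\frac{\ell}{\lambda^2v_z}\le n_{k_z}\le\frac{2\ell}{\lambda^2v_z},\qquad p_k\le\zeta_k,\qquad\frac{d_{z,k}}{n_k}\le2\zeta_k.\tag{3}$$

Moreover, $d_{z,k}/n_k$ is nonincreasing in $k$.

## B High Probability Events

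**Lemma 1 (Optimal Pairs).** *Except with probability $4Se^{-L}$, we have $U_{z,k}(V^\star)\ge Q^\star(z)$ for all $k$ and all $z=(s,\pi^\star(s))$.*

*Proof.* Fix $z$ and $j$, and put $\eta=2^{-j}$. For the outcomes in batch $k$, let $y_i=\frac\eta2(Q^\star(z)-Y_i^\star)$ and $M_k=\prod_ie^{y_i-y_i^2}$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb EM_k\le1$.

Let $b_k=\mathbb E\sqrt{M_k}\le1$. Batch sizes double, so $b_{k+1}=b_k^2$. Also $\mathbb E(\sqrt{M_k}-1)^2\le2(1-b_k)$. For $x=e^{\ell_j}\ge4$, Markov's inequality gives

$$\mathbb P(\sqrt{M_k}\ge x)\le\min\left\{\frac{b_k}x,\frac{2(1-b_k)}{(x-1)^2}\right\}\le\frac{\min\{b_k,1-b_k\}}{x}\le\frac{2(b_k-b_{k+1})}x.$$

The sum over $k$ telescopes to at most $2e^{-\ell_j}$.

Outside these events, $D=Q^\star(z)-\widehat{\mathbb E}_{z,k}Y^\star$ satisfies

$$D\le\frac\eta2\big(\widehat{\mathrm{Var}}_{z,k}Y^\star+D^2\big)+\frac{4\ell_j}{\eta n_k}.$$

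If $D>0$, then $\eta D^2\le D$. In either case, $D\le\eta\widehat{\mathrm{Var}}_{z,k}Y^\star+8\ell_j/(\eta n_k)$. A union bound over $j$ and $s$ finishes the proof. ∎

**Lemma 2 (Shared Deviation Budget).** *Except with probability $6e^{-L}$, the following holds for every $J$ and every family $\mathcal F$ listed below. There are numbers $X_{z,k}\ge0$, depending on $J$ and $\mathcal F$, such that for all $Y\in\mathcal F$, all $z$, all $k\ge1$ and all $\beta\in(0,1]$,*

$$\mathrm{err}_{z,k}(Y)+\beta\,\widehat{\mathrm{Var}}_{z,k}Y\le6\beta\,\mathrm{Var}_zY+\frac{8(d_{z,k}+X_{z,k})}{\beta n_k}.\tag{4}$$

1. *For $\mathcal F=\{Y^\star\}$, we have $\sum_{z,k}X_{z,k}\lesssim A\ell$.*
2. *For the indicators of any nested family of subsets of $\mathcal S$, we have $\sum_{z,k}X_{z,k}\lesssim SA\ell$.*
3. *For $\mathcal F=\{f\}$ with $f:\mathcal S\to[0,1]\cap\tau\mathbb Z$, we have $\sum_{z,k}X_{z,k}\lesssim|\mathrm{supp}f|\,A\ell\iota$.*

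*Proof.* Take $n$ independent samples of $Y\in[0,1]$ with variance $\sigma^2$. Apply Bernstein's inequality to $Y$ and to $(Y-\mathbb EY)^2$. Except with probability $3e^{-x}$,

$$|\widehat{\mathbb E}Y-\mathbb EY|\le\sqrt{2\sigma^2x/n}+x/n,\qquad\widehat{\mathrm{Var}}\,Y\le2\sigma^2+2x/n.$$

These imply, for every $\beta\in(0,1]$,

$$|\widehat{\mathbb E}Y-\mathbb EY|+\beta\,\widehat{\mathrm{Var}}\,Y\le3\beta\sigma^2+4x/(\beta n).\tag{5}$$

Fix $J$ and a family with at most $S$ members. Let $Z_{z,k}$ be the least $x\ge0$ for which (5) holds on batch $(z,k)$ for all members and all $\beta$. Put $Z'_{z,k}=(Z_{z,k}-d_{z,k})^+$.

Since $\mathbb P(Z_{z,k}>x)\le3Se^{-x}$, we get $\mathbb Ee^{Z'_{z,k}/2}\le1+3Se^{-d_{z,k}}$. Moreover, $\sum_{z,k}3Se^{-d_{z,k}}\le9S^2Ae^{-2\ell}\le A$. Independence of the batches then gives

$$\mathbb P\Big(\sum_{z,k}Z'_{z,k}>2(A+y)\Big)\le e^{-y}.$$

Define $X_{z,k}=\sum_{k'\ge k}2^{k-k'}Z'_{z,k'}$, so that $\sum X\le2\sum Z'$. For $k'\ge k$, we have $Z_{z,k'}/n_{k'}\le(d_{z,k}+X_{z,k})/n_k$. Applying (5) to each term on the left of (4) proves (4).

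It remains to choose $y$.

- In case 1, take $y=\ell$.
- In case 2, the nonempty sets are initial segments of one of $S!$ orderings. Take $y=\ell+S\log S$.
- In case 3, at most $(S/\tau)^m$ functions have support size $m\ge1$. Take $y=\ell+m\log(2S/\tau)$ for these, and $X=0$ for $f=0$.

Each case fails with probability at most $e^{-\ell_J}$. Sum over $J$. ∎

**Lemma 3 (Occupancy per Level).** *Let $W_{z,k}=h\sum_{t\ge1}\mu_t(z)\mathbf 1(k_t(z)=k)$. Except with probability $14e^{-L}$,*

$$\sum_z\sum_{k\ge0}(W_{z,k}-32n_k)^+\le SA.$$

*Proof.* Fix $(z,k)$ and write $p=p_k$ and $W=W_{z,k}$. Let $T'$ count the visits to $z$ at level $k$. Then $T'$ is at most $2n_k$ plus the number of tails before the first heads of a $p$-coin. Hence $\mathbb Ee^{pT'/2}\le2e^{pn_k}$.

Put $g_t=p\,\mu_t(z)\mathbf 1(k_t(z)=k)\in[0,1]$ and $x_t=p\,\mathbf 1(z_t=z,\,k_t(z)=k)$. Let $\mathbb E_t$ condition on the history up to $s_t$. On tails, the policy and levels do not change. On heads, $g_{t+1}\ge0$. Therefore $g_t\le x_t+\gamma\mathbb E_tg_{t+1}$. Since $(1+h)\gamma\le1$,

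$$\mathbb E_tg_{t+1}\ge(1+h)(g_t-x_t)\ge g_t+hg_t-2x_t.$$

Using $1\le2-g_t\le2$, we get $\mathbb E_t(2-g_{t+1})\le(2-g_t)\exp(2x_t-hg_t/2)$. Thus $(2-g_t)\exp\sum_{t'<t}(hg_{t'}/2-2x_{t'})$ is a supermartingale. Fatou's lemma gives $\mathbb Ee^{p(W/2-2T')}\le2$.

By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb Ee^{pW/16}\le\big(\mathbb Ee^{p(W/8-T'/2)}\;\mathbb Ee^{pT'/2}\big)^{1/2}\le2e^{pn_k/2}.$$

Now $y^+\le e^{y-1}$ and $pn_k=L(k+1)$ give $\mathbb E(W-32n_k)^+\le12\cdot2^ke^{-L(k+1)}$. The sum over $(z,k)$ is at most $14SAe^{-L}$. Apply Markov's inequality. ∎

**Putting All Together.** The three lemmas fail with total probability at most $24Se^{-L}\le\delta$. Appendix C is deterministic on the remaining event.

## C Proofs for Infinite-horizon Discounted MDPs

Fix $J$ and a finite set $\Gamma$. At time $t$ we only consider pairs $z=(s,\pi_t(s))$, since $\mu_t$ is supported on them. For these pairs, $\rho_t=\partial V_t-r$.

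### C.1 Optimism and Per-step Regret

By (1), $Q_t$ and $V_t$ are nonincreasing in $t$. Consider the closed set of $Q\in[0,1]^{SA}$ with $Q(s,\pi^\star(s))\ge V^\star(s)$ for all $s$. If $Q_t$ lies in this set, then the map in (1) preserves the set, by monotonicity and Lemma 1. By induction, $V_t\ge V^\star$ for all $t$, so $G_t\in[0,1]^{\mathcal S}$.

Rewards are nonnegative, so $V^{\pi_t}(s_t)\ge\mu_t(r)$. The same holds for the agent's own conditional return, because it follows $\pi_t$ until the first heads. Applying (2) to $V_t$ gives, under either criterion,

$$\Delta_t\le\mu_t(\rho_t^++q_t).\tag{6}$$

Since $\partial V^\star\ge r$, we also have

$$\partial G_t\le\rho_t.\tag{7}$$

A similar inequality holds with any later iterate in place of $V^\star$.

**Lemma 4.** *If $t'\ge t$ and $k=k_t(z)\ge1$, then*

$$\partial(V_t-V_{t'})(z)\le\rho_t^+(z)+\mathrm{err}_{z,k}(Y^\star)+\gamma\,\mathrm{err}_{z,k}(G_{t'}).$$

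*Proof.* If $Q_{t'}(z)=Q_t(z)$, then $V_{t'}(s)=V_t(s)$ and the left side is at most zero.

Otherwise, let $t''\in(t,t']$ be the last time at which $Q(z)$ decreased, and let $k'=k_{t''}(z)\ge k$. Then

$$V_{t'}(s)\ge Q_{t'}(z)=U_{z,k'}(V_{t''})\ge\widehat{\mathbb E}_{z,k'}[R+\gamma V_{t'}].$$

So the left side is at most $\rho_t(z)+(\mathbb E_z-\widehat{\mathbb E}_{z,k'})[Y^\star+\gamma G_{t'}]$. ∎

### C.2 Summation Rules

Write $\langle g\rangle=h\sum_{t\in\Gamma}\mu_t(g_t)$. Inside these brackets, $k$ means $k_t(z)$.

Define $\langle g\rangle'$ in the same way with trimmed weights. Multiply $\mu_t(z)$ by $\min\{1,32n_k/W_{z,k}\}$ if $k\ge1$, and by zero if $k=0$. By Lemma 3, trimming removes total weight at most $33SAL$. Hence, for $0\le g\le2$ and $x_{z,k}\ge0$,

$$\langle g\rangle\le\langle g\rangle'+66SAL,\qquad\langle x_{z,k}/n_k\rangle'\le32\sum_{z,k}x_{z,k}.\tag{8}$$

For every $B\ge1$, we also have

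$$\langle B\zeta_k\rangle'\lesssim\theta|\Gamma|+SA\ell\,B(K+\log B)^2.\tag{9}$$

Indeed, if $k\ge4K+2\log_2B+2$, then $B\zeta_k\le B2^K\cdot2k2^{-k}\le B2^{K+2-k/2}\le\theta$. For the lower levels, use (8).

### C.3 Boundedness of Estimation

Let $\eta_0\le1/2$ be a power of two, to be chosen later. Define

$$\alpha_{z,k}:=\mathrm{err}_{z,k}(Y^\star)+\min_{j:\,2^{-j}\le\eta_0}\left\{2^{1-j}\widehat{\mathrm{Var}}_{z,k}Y^\star+\frac{8\cdot2^j\ell_j}{n_k}\right\}.$$

For $k=k_t(z)\ge1$, we have $Q_t(z)\le U_{z,k}(V_t)$. Writing $R+\gamma V_t=Y^\star+\gamma G_t$ gives

$$\rho_t^+(z)\le\alpha_{z,k}+\gamma|(\widehat{\mathbb E}_{z,k}-\mathbb E_z)G_t|+2\gamma\eta_0\widehat{\mathrm{Var}}_{z,k}G_t.\tag{10}$$

**Lemma 5.** *With $B=\eta_0^{-1}\log_2(1/\eta_0)$,*

$$\langle\alpha+q\rangle'\lesssim\theta|\Gamma|+SA\ell\big(\lambda^{-1}+B(K+\log B)^2\big).$$

*Proof.* Put $i=(k_z-k)^+$ and $\eta=\lambda2^{\lfloor i/2\rfloor}$. Choose $j$ with $2^{-j}=\min\{\eta,\eta_0\}$.

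If $2^{-j}=\eta$, then $\ell_j\le\ell+i\le d_{z,k}$. Otherwise, $\ell_j\le\ell+2J+2j\lesssim\ell K\log_2(1/\eta_0)$. Case 1 of Lemma 2 with $\beta=2^{-j}$, together with (3), gives

$$\alpha_{z,k}+p_k\lesssim\left[\eta v_z+\frac{d_{z,k}}{\eta n_k}\right]+B\zeta_k+(\lambda^{-1}+B)\frac{X_{z,k}}{n_k}.$$

The last two terms are handled by (9) and (8). For the bracket, consider two cases.

If $k\ge k_z$, the bracket is at most $3\lambda v_z$ by (3). By Lemma 8(d), $\langle\lambda v\rangle\le11\theta|\Gamma|$.

If $k=k_z-i$ with $i\ge1$, then (3) shows that $n_k$ times the bracket is at most

$$2^{-i/2}\,\frac{2\ell+2(2\ell+i)}{\lambda}.$$

The sum over $i$ is $O(\ell/\lambda)$. By (8), these levels contribute $O(SA\ell/\lambda)$. ∎

### C.4 Boundedness of Adaptivity: Level Sets

**Lemma 6.** $\mathcal E:=\langle\rho^++q\rangle\lesssim\theta|\Gamma|+SA\ell(\lambda^{-1}+\sqrt H)$.

*Proof.* Take $\eta_0=c$, a small universal power of two. Fix $t\in\Gamma$ and $z$ with $k\ge1$. Write $G=G_t$, $m=P_zG$, $F_u=P_z(G>u)$ and

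$$I=\int_0^1\big|(\widehat{\mathbb E}_{z,k}-\mathbb E_z)\mathbf 1(G>u)\big|\,du.$$

Every $1$-Lipschitz $\phi$ on $[0,1]$ satisfies $|(\widehat{\mathbb E}_{z,k}-\mathbb E_z)\phi(G)|\le I$. In particular, $\widehat{\mathrm{Var}}_{z,k}G\le\widehat{\mathbb E}_{z,k}(G-m)^2\le\mathrm{Var}_zG+2I$. So (10) gives

$$\rho_t^+\le\alpha_{z,k}+3\gamma I+2c\gamma\,\mathrm{Var}_zG.$$

For each $u$, the sets $\{G_t>u\}$, $t\in\Gamma$, are nested. Let $X^u$ be their budget from case 2 of Lemma 2. It does not depend on $t$, and it can be taken piecewise constant in $u$. Apply (4) with

$$\beta_u=c\max\{|u-m|,\ \theta,\ \sqrt h\,u^{3/4}\}.$$

We need three integrals. First, bounding $F_u(1-F_u)$ by $F_u$ above $m$ and by $1-F_u$ below $m$ gives

$$\int_0^1|u-m|F_u(1-F_u)\,du\le\tfrac12\mathrm{Var}_zG.$$

Second, $F_u(1-F_u)=\mathbb P(G'\le u<G)$ for an independent copy $G'$ of $G$. By Cauchy–Schwarz,

$$\sqrt h\int_0^1u^{3/4}F_u(1-F_u)\,du\le\sqrt h\,\mathbb E[G^{3/4}(G-G')^+]\le\tfrac12\big(hP_zG^{3/2}+\mathrm{Var}_zG\big).$$

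Third, $\int_0^1du/\max\{|u-m|,\theta\}\lesssim K$.

Consequently, for a universal $C_1$ that does not depend on $c$,

$$\rho_t^+\le\alpha_{z,k}+C_1c\gamma\big(\mathrm{Var}_zG+hP_zG^{3/2}\big)+C_1\theta+\frac{C_1}{c}\left(K\zeta_k+\sqrt H\int_0^1\frac{X^u_{z,k}}{n_k}\,\frac{du}{u^{3/4}}\right).$$

Now apply $\langle\cdot\rangle'$. By (7) and Lemma 8(b,c), the second term contributes at most $5C_1c\,\mathcal E$. Choose $c\le1/(10C_1)$ and absorb it into the left side. Lemma 5, (8) and (9) then give

$$\mathcal E\lesssim\theta|\Gamma|+SA\ell(\lambda^{-1}+K^3+\sqrt H).$$

Finally, $K=1+\log_2H+\log_2(1/\lambda)$, so $K^3\lesssim\sqrt H+\lambda^{-1}$. ∎

### C.5 Boundedness of Adaptivity: Dyadic Blocks

**Lemma 7.** $\mathcal E\lesssim\theta|\Gamma|+SA\ell(\lambda^{-1}+\log^6(eSH))$.

*Proof.* **Blocks.** Group the times in $\Gamma$ by the value of $\lfloor\|G_t\|_1/\theta\rfloor$. There are $M\le S/\theta+1<2^\iota$ groups. Number them backwards in time, and let $V^{(m)}$ be the iterate at the last time of group $m$. With $V^{(0)}=V^\star$, we have $V^{(0)}\le V^{(1)}\le\dots\le V^{(M)}$. If $t$ is in group $m$, then $0\le V_t-V^{(m)}\le\theta$.

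A *block* is an integer interval $b=(m_1,m_2]\subseteq(0,M]$ of the form $(i2^w,(i+1)2^w]$. Put $D_b=V^{(m_2)}-V^{(m_1)}$. Blocks of equal length are disjoint, so

$$\sum_b\|D_b\|_1\le\iota S.\tag{11}$$

For $t$ in group $m$, the binary expansion of $m$ partitions $(0,m]$ into a set $\mathcal B_t$ of at most $\iota$ blocks. Let $\mathcal V_t$ consist of the functions $V^{(m')}$ at their endpoints. Each is either $V^\star$ or an iterate $V_{t'}$ with $t'\ge t$.

**Layers.** For $\xi\in\{2^{-1},\dots,2^{-2\iota}\}$, define

$$f_{b,\xi}=\min\{(D_b-\xi)^+,\xi\}/\xi.$$

Let $\tilde f_{b,\xi}$ be $f_{b,\xi}$ rounded down to $\tau\mathbb Z$. Then $0\le D_b-\sum_\xi\xi\tilde f_{b,\xi}\le2\tau$, and $2\iota\tau\le\theta$. Hence $G_t$, and each $V-V^\star$ with $V\in\mathcal V_t$, is a sum of some of the terms $\xi\tilde f_{b,\xi}$ with $b\in\mathcal B_t$, plus a remainder with values in $[0,2\theta]$.

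**Drift.** Define

$$e_t=\max\Big\{\rho_t^+,\ \max_{V\in\mathcal V_t}\partial(V_t-V)\Big\}\in[0,1],\qquad\mathcal E'=\langle e+q\rangle\ge\mathcal E.$$

Let $\beta=c\iota^{-2}$ for a small universal $c\le1$, and let $\eta_0$ be the largest power of two not exceeding $\beta/\iota$. Since $\sum_{b\in\mathcal B_t}\sum_\xi\xi\le\iota$, Cauchy–Schwarz gives

$$\widehat{\mathrm{Var}}_{z,k}G_t\lesssim\theta+\iota\sum_{b\in\mathcal B_t,\,\xi}\xi\,\widehat{\mathrm{Var}}_{z,k}\tilde f_{b,\xi}.$$

Combining this with (7), (10), Lemma 4 and the subadditivity of $\mathrm{err}$, we get, for $k\ge1$,

$$e_t\lesssim\alpha_{z,k}+\theta+\gamma\sum_{b\in\mathcal B_t,\,\xi}\xi\big(\mathrm{err}_{z,k}(\tilde f_{b,\xi})+\beta\,\widehat{\mathrm{Var}}_{z,k}\tilde f_{b,\xi}\big).$$

Apply case 3 of Lemma 2 to each $\tilde f_{b,\xi}$, and use $\mathrm{Var}_z\tilde f\le2\mathrm{Var}_zf+2\tau^2$. With a constant that does not depend on $c$,

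$$e_t\lesssim\alpha_{z,k}+\theta+\sum_{b\in\mathcal B_t,\,\xi}\xi\left(\gamma\beta\,\mathrm{Var}_zf_{b,\xi}+\frac{d_{z,k}+X^{b,\xi}_{z,k}}{\beta n_k}\right).\tag{12}$$

**Variance terms.** For $b\in\mathcal B_t$, the function $D_b$ is a difference of two functions $V_t-V\in[0,1]^{\mathcal S}$ with $V\in\mathcal V_t$. Lemma 8(a) gives $\mu_t(|\partial D_b|)\le4\mu_t(e_t+q_t)$.

Since $\xi f_{b,\xi}$ is a $1$-Lipschitz function of $\min\{D_b,2\xi\}$, Lemma 8(b) gives

$$\gamma\,\xi\,\mu_t(\mathrm{Var}f_{b,\xi})\le20\,\mu_t(e_t+q_t).$$

There are at most $2\iota^2$ pairs $(b,\xi)$ for each $t$. The variance terms in (12) therefore contribute $O(c\,\mathcal E')$, which is at most $\mathcal E'/2$ for small $c$.

**Remaining terms.** By Lemma 5 with $B\lesssim\iota^4$, the terms $\alpha+q$ contribute $O(\theta|\Gamma|+SA\ell(\lambda^{-1}+\iota^6))$. By (3) and (9), the $d$ terms contribute $O(\theta|\Gamma|+SA\ell\iota^5)$. By (8) and (11), the $X$ terms contribute at most a constant times

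$$\frac{A\ell\iota}{\beta}\sum_{b,\xi}\xi\,|\{D_b>\xi\}|\le\frac{2A\ell\iota}\beta\sum_b\|D_b\|_1\lesssim SA\ell\iota^4.$$

With the first part of (8), this gives $\mathcal E'\lesssim\theta|\Gamma|+SA\ell(\lambda^{-1}+\iota^6)$. Finally, $\iota^6\lesssim\log^6(eSH)+\lambda^{-1}$. ∎

### C.6 Regret and Sample Complexity

*Proof of Theorem 1.* By (6) and Lemmas 6 and 7,

$$\sum_{t\in\Gamma}\Delta_t\le H\mathcal E\lesssim\lambda|\Gamma|+SAH\ell(\lambda^{-1}+\kappa).$$

Multiply by $H$ to restore the original units. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $J=J_0+\lceil\log_2C\rceil$. Then $C2^{-J}H\le\epsilon/2$ and $2^J\lesssim H/\epsilon$. Also $\ell_J\le L+2J$ and $\ell_J\lesssim\log(S/\delta)$. Every finite set $\Gamma$ of times with $\Delta_t>\epsilon$ therefore satisfies

$$\tfrac\epsilon2|\Gamma|\lesssim SAH^2(H/\epsilon+\kappa)\log(S/\delta).$$

This bounds $\mathcal N(\epsilon)$. ∎

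*Proof of Corollary 1.* For the anytime schedule, every $J$ satisfies $\ell_J=L+2\log J\le L+2J$. The preceding argument then applies to all $\epsilon$ on the same event. For the regret bound, take $\Gamma=\{1,\dots,T\}$ and $J=J_0=\max\{1,\lceil\frac12\log_2\frac T{SAHL}\rceil\}$. ∎

## D Helper Lemmas

**Lemma 8 (Drift Controls Variance).** *Let $f\in[0,1]^{\mathcal S}$ and $\Lambda=\mu_t((\partial f)^++q_t)$. Then:*

- *(a) $\mu_t(|\partial f|)\le2\Lambda$.*
- *(b) $\gamma\,\mu_t(\mathrm{Var}\min\{f,\xi\})\le2\xi\Lambda$ for every $\xi\in(0,1]$.*
- *(c) $\gamma h\,\mu_t(Pf^{3/2})\le3\Lambda$.*
- *(d) $\mu_t(v)\le11$.*

*Proof.* By (2), every $g\in[0,y]^{\mathcal S}$ satisfies

$$-\mu_t(\partial g)\le y\,\mu_t(q_t).\tag{13}$$

(a) Use $|\partial f|=2(\partial f)^+-\partial f$ and (13).

(b) Let $\phi(x)=\int_0^x2\min\{u,\xi\}\,du$. This function is convex, nondecreasing and $2\xi$-Lipschitz, with $\phi(0)=0$. Checking the cases on either side of $\xi$ gives

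$$\phi(x)-\phi(m)-\phi'(m)(x-m)\ge(\min\{x,\xi\}-\min\{m,\xi\})^2.$$

Taking $m=Pf$ gives $P\phi(f)\ge\phi(Pf)+\mathrm{Var}\min\{f,\xi\}$. Also,

$$\gamma\phi(Pf)\ge\phi(\gamma Pf)\ge\phi(f(s))-2\xi(\partial f)^+.$$

Together these give $\gamma\mathrm{Var}\min\{f,\xi\}\le-\partial(\phi\circ f)+2\xi(\partial f)^+$. Apply (13) with $y=2\xi$.

(c) The map $x\mapsto x^{3/2}$ is convex, nondecreasing and $\frac32$-Lipschitz on $[0,1]$. Hence $f(s)^{3/2}\le\gamma^{3/2}Pf^{3/2}+\frac32(\partial f)^+$. Since $1-\sqrt\gamma\ge h/2$,

$$\tfrac12\gamma h\,Pf^{3/2}\le-\partial(f^{3/2})+\tfrac32(\partial f)^+.$$

Apply (13) with $y=1$.

(d) We have $\partial V^\star\ge0$, and $\mu_t(\partial V^\star)\le1$ by (2). So (b) gives $\gamma\mu_t(\mathrm{Var}V^\star)\le4$. Now use $v_z\le2h^2+2\gamma\mathrm{Var}_zV^\star+h$ and $\mu_t(1)\le H$. ∎

## E Proof of the Lower Bound

**Problem Setting.** Let $m=\lfloor S/2\rfloor$ and $g=9\epsilon/H\le1/4$. The states are $x_i$ and $y_i$ for $i\in\mathbb Z_m$, plus an unreachable state if $S$ is odd. The agent starts at $x_1$. In rescaled units:

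- At $y_i$, every action earns zero. It moves to $x_{i+1}$ with probability $h$ and otherwise stays.
- At $x_i$, action $a$ moves to $y_i$ and earns zero with probability $h\vartheta_{i,a}$. Otherwise it stays and earns $h$.

Instances are indexed by $b\in\{1,\dots,A\}^m$. Set $\vartheta_{i,1}=\frac12$. For $a\ge2$, set $\vartheta_{i,a}=\frac12-g$ if $a=b_i$, and $\vartheta_{i,a}=\frac12+g$ otherwise.

**Every wrong action is a mistake.** For any deterministic stationary $\pi$, the Bellman equations give $V^\pi(y_i)\le\gamma/(1+\gamma)\le\frac12$ and

$$1-V^\pi(x_i)=\psi(\vartheta_{i,\pi(x_i)})\,(1-\gamma V^\pi(y_i)),\qquad\psi(\vartheta)=\frac{\vartheta}{1+\gamma\vartheta}.$$

The optimality equation gives $1-V^\star(x_i)\le\psi(\vartheta_{i,b_i})(1-\gamma V^\star(y_i))$. We have $V^\star\ge V^\pi$, and $\psi'\ge\frac14$ on $[0,1]$. Hence $\pi(x_i)\ne b_i$ implies

$$V^\star(x_i)-V^\pi(x_i)\ge g/8>\epsilon/H.$$

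Almost surely, every $x_i$ is visited infinitely often. Let $\hat b_i$ be the action that is eventually always played at $x_i$, if there is one. In instance $b$, the event $\mathcal N(\epsilon)\le N$ implies that $\hat b=b$ and that wrong actions are played at most $N$ times.

**Many actions are abandoned early.** Let $\nu$ be the product prior with $\nu(b_i=1)=\frac12$ and $\nu(b_i=a)=\frac1{2(A-1)}$ for $a\ge2$.

Consider triples $(b,i,a)$ with $b_i=1$ and $a\ge2$. Let $b^{i,a}$ be $b$ with entry $i$ changed to $a$. Give the triple the weight $\omega=\nu(b)/(A-1)=\nu(b^{i,a})$. These weights sum to $m/2$. Define

$$n=\left\lfloor\frac{8N}{m(A-1)}\right\rfloor,\qquad E_{b,i,a}=\{\hat b=b,\text{ and }(x_i,a)\text{ is played at most }n\text{ times}\}.$$

When $\mathcal N(\epsilon)\le N$, at most $N/(n+1)$ wrong pairs are played more than $n$ times. Therefore

$$\sum\omega\,\mathbb P_b(E_{b,i,a})\ge(1-\delta)\frac m2-\frac N{(n+1)(A-1)}\ge\frac m8.$$

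By Cauchy–Schwarz, $\sum\omega\,\mathbb P_b(E_{b,i,a})^2\ge m/32$.

**Change of measure.** Draw the outcomes of every pair in advance. The instances $b$ and $b^{i,a}$ differ only at $(x_i,a)$, and $E_{b,i,a}$ depends on that pair only through its first $n$ outcomes. The $\chi^2$ divergence of one outcome is at most

$$\frac{(2gh)^2}{(h/4)(1/2)}=32g^2h.$$

Cauchy–Schwarz applied to the likelihood ratio gives

$$\mathbb P_{b^{i,a}}(E_{b,i,a})\ge e^{-32g^2hn}\,\mathbb P_b(E_{b,i,a})^2.$$

For a fixed $b'$, the triples with $b^{i,a}=b'$ have distinct first entries $b\ne b'$. Their events are thus disjoint, and each is a failure in instance $b'$. Averaging over $b'\sim\nu$ gives

$$\delta\ge\sum\omega\,\mathbb P_{b^{i,a}}(E_{b,i,a})\ge\frac m{32}\,e^{-32g^2hn}.$$

It follows that

$$N\ge\frac{m(A-1)}{256\,g^2h}\log\frac m{32\delta}.$$

Here $g^2h=81\epsilon^2/H^3$, $m\ge S/3$ and $A-1\ge A/2$. Since $S/\delta\ge200$, we also have $\log\frac S{96\delta}\ge\frac18\log\frac S\delta$. This proves Theorem 3. ∎
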